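# Continual learning of non-linear features: a universal learner of fixed size, and matching obstructions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the feature extraction model of continual learning, a shared feature map is updated over a sequence of environments, and each environment receives a linear head that is never changed again. Peng and Risteski showed that proper learning of non-linear features is impossible in this model. They asked what improper learners can achieve, and with how much memory.

We show that **every** bounded class of non-linear features can be learned continually under arbitrary distribution shift. Suppose inputs have $d$ bits, and some $P$-bit model with $r$ bounded features fits all environments. Our learner keeps the loss of every past environment below $\epsilon$ using $\tilde O(rd^2/\epsilon)$ features and $\tilde O(Pd\cdot r^2/\epsilon)$ bits of memory. Both bounds depend only logarithmically on the number of environments, and the first depends only polylogarithmically on the model size. The learner maximizes the von Neumann entropy of its representation, which bounds the total drift of the features at every input.

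We prove that this number of features is optimal up to logarithmic factors, including the quadratic dependence on $d$. For constant $r$ and $\epsilon$, the memory bound is optimal as well. All results are information-theoretic.

## 1 Introduction

A continual learner meets its tasks one at a time and must stay accurate on all of them, without storing all past data or a separate model for each task. The natural benchmark is joint training. If one network could solve all the tasks when trained on them together, can a model of fixed size solve them when they arrive in sequence?

Peng and Risteski [19] made this question precise. In their formalization the learner maintains one feature map with a fixed number of features, and fits a linear head for each environment. The features may keep changing, but old heads are frozen. For linear features and isotropic data they gave an efficient algorithm. For non-linear features they gave two environments on which every *proper* learner fails, because it must commit to the first head too early.

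That obstruction disappears if the learner may use two copies of the network. It therefore leaves open whether the cost of early commitment accumulates over a long sequence of environments. Peng and Risteski list the power of improper learners, and their trade-off between memory and accuracy, as an open problem. Later work gave reason for pessimism: without task-specific heads, memory must grow linearly with the number of tasks [9].

**The price of continual learning.** We show that in the feature extraction model the cost is bounded, and we determine it. It is governed by the length $d$ of a single input.

1. For every bounded feature class and arbitrary input distributions, a learner of essentially fixed size avoids forgetting. For constant accuracy and a constant number of true features, it needs $\tilde O(d^2)$ times more features and $\tilde O(d)$ times more memory than the jointly trained model.

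2. Both factors are necessary, even for improper learners with unlimited computation. Moreover, a learner that may replay all past data still needs $\tilde\Omega(d)$ times more features, unless its feature extractor grows linearly with the number of environments.

## 2 Our results

### 2.1 Setup

Inputs lie in $\mathcal X=\{0,1\}^d$. The learner knows a class $\mathcal H$ of at most $2^P$ feature maps $h:\mathcal X\to\mathbb R^r$ satisfying $\|h(x)\|^2\le B$. Here $P\ge d$ is an integer. For a neural network with weights of fixed precision, $P$ is proportional to the number of parameters. If each feature lies in $[-1,1]$, we may take $B=r$.

The environments are distributions $\mathcal D_1,\dots,\mathcal D_k$ on $\mathcal X\times[-\sqrt B,\sqrt B]$, fixed in advance. We assume nothing about their input marginals. The loss of a feature map $R$ and a head $v$ in environment $i$ is
$$L_i(R,v)=\tfrac12\,\mathbb E_{(x,y)\sim\mathcal D_i}\big(\langle v,R(x)\rangle-y\big)^2 .$$
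The sequence is *$\beta$-realizable* if there are $R^\star\in\mathcal H$ and heads $v_i^\star$ of norm at most $1$ with $L_i(R^\star,v_i^\star)\le\beta$ for all $i$. It is *realizable* if this holds with $\beta=0$.

**Definition 2.1 (Continual learner).** A learner with *$m$ features* and *$s$ bits of memory* visits the environments once, in order. In environment $i$ it draws samples from $\mathcal D_i$ and outputs a head $v_i\in\mathbb R^m$, which it never changes or reads again. All it carries between environments is a string of $s$ bits, and this string determines its current feature map $R:\mathcal X\to\mathbb R^m$.

The learner *has error $\epsilon$* if, at every moment, $L_j(R,v_j)\le\epsilon$ for every head $v_j$ output so far.

**Remark 2.2 (What is counted).** This is the guarantee required in [19], except that $R$ need not belong to $\mathcal H$. The memory includes the model, any stored examples and any random seeds. As in the lower bounds of [9, 19], computation is unrestricted. The notation $\tilde O,\tilde\Omega$ hides polylogarithmic factors in $d,P,r,k,B/\epsilon$ and $1/\delta$.

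### 2.2 MERep: a learner of fixed size for every feature class

Our algorithm is called MERep, for maximum-entropy representation.

**Theorem 2.3 (Continual learning with non-linear features).** *Let $0<\epsilon\le B$ and $0<\delta<1/2$. For every class $\mathcal H$ and every $(\epsilon/200)$-realizable sequence of $k$ environments, with probability at least $1-\delta$, MERep has error $\epsilon$. It uses*
$$m=O\!\left(\frac{Bd^2}{\epsilon}\,\log^4(2P)\,\log\frac{kP}{\delta}\right)$$
*features, $\tilde O(Pd\cdot rB/\epsilon)$ bits of memory, and $\tilde O((k+P)\,rB/\epsilon)$ samples in total. On the same event, its heads have norm $\tilde O(\sqrt B)$ and its feature vectors have norm $\tilde O(d)$.*

Thus the two benefits that [19] identifies for linear features hold for all features. The storage added by one environment is nearly independent of the model size. Once $k\ge P$, so is the average number of samples per environment.

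### 2.3 Matching obstructions for improper learners

In the next two theorems, $c>0$ is an absolute constant.

**Theorem 2.4 (Barrier on the number of features).** *Let $d,\Lambda\ge2$ and $rd^2\le k\le2^{cd}$, and put $s=ck/(rd^2)$. For each statement below there is a class of maps $\{0,1\}^d\to\{\pm1\}^r$, with $P=O(r^2d^4)$ and circuits of size $\mathrm{poly}(r,d)$, for which it holds.*

*Suppose that on every realizable sequence of $k$ environments, with probability at least $2/3$, a learner with $m$ features has error $1/100$, and its heads and final feature vectors have norm at most $\Lambda$.*

*(a) If the learner has at most $s$ bits of memory, then*
$$m\ge \frac{c\,r d^2}{\log k\,\log(rd)\,\log\Lambda}.$$

*(b) If its memory is unlimited, but its final feature map lies in a fixed family of at most $2^s$ maps, then*
$$m\ge \frac{c\,r d}{\log(rd)\,\log\Lambda}.$$

**Remark 2.5 (Tightness).** Fix any memory budget and norm bound that are polynomial in $r$ and $d$, and let $k$ be a large enough polynomial. Part (a) gives $m=\tilde\Omega(rd^2)$, which matches Theorem 2.3 with $B=r$.

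For $B\ge100\epsilon$, take $r=\lfloor B/(100\epsilon)\rfloor$ and multiply all features and labels by $10\sqrt\epsilon$. This gives $m=\tilde\Omega(Bd^2/\epsilon)$. So the number of features in Theorem 2.3 is optimal as a function of $B$, $d$ and $\epsilon$.

**Theorem 2.6 (Barrier on memory).** *Let $d$ be sufficiently large and $d\le P\le2^{cd}$. There is a class of at most $2^P$ maps with $r=B=1$ for which the following holds. Suppose a learner has error $1/100$ with probability at least $2/3$ on every realizable sequence of $k$ environments. If its memory and heads together fit in $s$ bits throughout the first $\min(k,d)$ environments, then*
$$s\ge c\,P\min(k,d).$$

For the first $d$ environments, then, one cannot beat a separate model per environment by more than a constant factor. If heads have $o(P)$ bits and $k\ge d$, the memory itself must be $\Omega(Pd)$. Theorem 2.3 shows that the growth of the memory stops there, up to logarithmic factors.

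## 3 Related work

**Continual learning in practice.** Common methods penalize or project parameter updates [11, 13], replay old data [20], or add a network for each task [21]. MERep combines a bounded replay buffer with a regularizer on the features.

**Continual learning in theory.** Our model is that of Peng and Risteski [19]. Chen, Papadimitriou and Peng [9] prove a memory lower bound linear in $k$ when one predictor must serve all tasks without knowing their identity. We borrow their idea of hiding one important old task among many. Xu [26] studies the memory needed for protective updates in linear regression. Theorem 2.6 is a reduction to the memory–sample lower bound of Garg, Raz and Tal [12]. The sign structure in Theorem 2.4 is in the spirit of the lower bound for coloring trees online [5].

**Representation learning.** Balcan, Blum and Vempala [4] and Cao, Liu and Vempala [6] bound the number of learned features for specific classes, under distributional assumptions. Li et al. [14] analyze adding new features to frozen ones. Wang, Zhang and Vinayak [24] treat general classes with a common input marginal. Their learner pairs each task with the representation in use at that time, so old heads need not work with later features. We follow [4, 6, 24] in testing the current representation and updating it only on failure.

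**Online factorization and entropy.** Nikolov, Tang and Ullman [17] factor a matrix whose rows arrive online, with polylogarithmic loss in norm. Their rows are fully revealed. An environment reveals its target only on its own support, and our learner must also discard almost all environments.

Von Neumann entropy is a standard regularizer in online matrix learning [22]. It has been studied for kernels [3] and used to select kernel mixtures [25]. We also use the halving argument [15], exponential weights for load balancing [2], the binary tree of partial sums [8, 10], and random projections [1]. To our knowledge, the pointwise drift bound in Lemma 4.4 is new.

## 4 Continual learning with non-linear features

This section proves Theorem 2.3.

### 4.1 Algorithm

MERep works in *stages*. In stage $t$ it has a set $V_t\subseteq\mathcal H$ of surviving hypotheses and a distribution $\pi_t$ on $V_t$. An environment that is fitted by half of $\pi_t$ is served by averaging over that half. Otherwise the learner stores a small sample and starts a new stage.

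Keeping separate features for every stage would prevent forgetting, but there may be order $P$ stages. MERep instead rotates each stage's features to agree with an earlier stage, and appends only the difference. The choice of $\pi_t$ makes these differences small in total at every input. A random projection then reduces the dimension.

**Parameters.** Let $C$ be a large absolute constant. Put
$$n=2^d,\qquad J=\lceil\log_2 8P\rceil,\qquad \eta=\frac1{4dJ},\qquad \gamma=\frac{\sqrt\epsilon}{10},\qquad \Gamma=1+8dJ^2\ln(2nJ).$$
Let $p$ be the least even integer with $p\ge\ln(30kP/\delta)$. The number of features and the sample size of one test are
$$m=\left\lceil \frac{CpBJ\Gamma}{\epsilon}\right\rceil,\qquad n_0=\left\lceil\frac{CB}{\epsilon}\Big(r\ln\frac{2B}{\epsilon}+\ln\frac{k+P}{\delta}\Big)\right\rceil .$$
Let $\mathcal N$ be a $(\gamma/\sqrt B)$-net of the unit ball of $\mathbb R^r$, of size at most $(1+2\sqrt B/\gamma)^r$.

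**Notation.** For $h\in\mathcal H$ and a distribution $\pi$ on $\mathcal H$, define the unit vectors
$$\psi_h(x)=\frac1{\sqrt B}\Big(h(x),\sqrt{B-\|h(x)\|^2}\Big),\qquad \psi_\pi(x)=\big(\sqrt{\pi(h)}\,\psi_h(x)\big)_{h\in\mathcal H}.$$
Pad with zeros so that $\psi_\pi(x)$ lies in a space $E$ of dimension $\max\{n,(r+1)|\mathcal H|\}$.

For positive weights $w$ on $\mathcal X$, write $|w|=\sum_xw(x)$ and define the $n\times n$ matrix
$$\rho(\pi,w)_{x,x'}=\sqrt{w(x)w(x')}\,\langle\psi_\pi(x),\psi_\pi(x')\rangle .$$
It is positive semidefinite, is linear in $\pi$, and has trace $|w|$.

For a positive semidefinite matrix $A$, let $S(A)=\operatorname{tr}(A-A\ln A)$. This is the von Neumann entropy plus the trace, and it is concave. With $H(\pi)$ the Shannon entropy in nats, our objective is
$$F(\pi,w)=S(\rho(\pi,w))-d\,|w|+\frac dP\,H(\pi).$$

The *level* of an integer $1\le t<2^J$ is the largest $j$ with $2^j\mid t$, and its *parent* is $t^-=t-2^j$. The set $\mathrm{path}(t)=\{t,t^-,(t^-)^-,\dots,0\}$ has at most $J+1$ elements.

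**The features of a stage.** A chain $\mathcal H=V_0\supseteq V_1\supseteq\cdots$ of nonempty sets determines the following objects, recursively in $t<2^J$.

1. The weights are $w_t=\sum_{j=0}^{J-1}w_t^j$, where
$$w_t^j(x)=\frac1{nJ}\prod_{\substack{1\le t'<t\\ \mathrm{level}(t')=j}}\big(1+\eta\|\Delta_{t'}(x)\|^2\big).$$

2. The distribution $\pi_t$ is the unique maximizer of $F(\cdot,w_t)$ among distributions on $V_t$.

3. The aligned features are $\phi_t=O_t\psi_{\pi_t}$. Here $O_0=I$. For $t\ge1$, $O_t$ is an orthogonal map of $E$ that minimizes
$$\sum_xw_{t^-}(x)\,\|O_t\psi_{\pi_t}(x)-\phi_{t^-}(x)\|^2 ,$$
with ties broken by a fixed rule.

4. The differences are $\Delta_0=\phi_0$ and $\Delta_t=\phi_t-\phi_{t^-}$. They form the long feature vector
$$\Phi_t(x)=(\Delta_0(x),\dots,\Delta_t(x),0,\dots,0)\in E^{2^J}.$$

A hypothesis $h$ *passes* a sample if some $v\in\mathcal N$ makes the empirical mean squared error of $\langle v,h(\cdot)\rangle$ at most $16\gamma^2$. Let $v_h$ be the first such $v$ in a fixed order.

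> **Algorithm 1: MERep**
>
> Draw a linear map $\Pi:E^{2^J}\to\mathbb R^m$ whose entries are uniform in $\{\pm1/\sqrt m\}$ and $2(p+2d)$-wise independent. Set $t=0$ and $V_0=\mathcal H$. The feature map is always $R=\Pi\Phi_t$.
>
> For $i=1,\dots,k$:
>
> 1. Draw $n_0$ fresh examples from $\mathcal D_i$. Round their labels toward zero to multiples of $\gamma$. Let $G$ be the set of $h\in V_t$ that pass this sample. Abort if $G$ is empty.
> 2. If $\pi_t(G)<1/2$, store the sample, set $V_{t+1}=G$, increase $t$, and return to step 1.
> 3. Let $u_i\in E$ have block $\sqrt{B\pi_t(h)}\,(v_h,0)/\pi_t(G)$ for each $h\in G$, and zeros elsewhere.
> 4. Let $a_i\in E^{2^J}$ have block $O_tu_i$ at each position in $\mathrm{path}(t)$, and zeros elsewhere. Output $v_i=\Pi a_i$.

The memory consists of the stored samples and the seed of $\Pi$. These determine the chain $V_0,\dots,V_t$, and hence $R$.

### 4.2 Analysis

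The proof has four steps.

1. Section 4.2.1 shows that movement of the features is paid for by a decrease of $F$.
2. Section 4.2.2 bounds the drift at every input, and the number of stages.
3. Section 4.2.3 shows that each $a_i$ is accurate, and that later stages leave its predictions unchanged.
4. Section 4.2.4 bounds the error of the projection and completes the proof.

Two routine proofs are in Appendix A.

#### 4.2.1 Entropy and alignment

The first lemma lets us raise the weights of inputs that have drifted without raising the objective.

**Lemma 4.1 (Monotonicity).** *If $1/n\le w(x)\le w'(x)$ for all $x$, then $F(\pi,w')\le F(\pi,w)$.*

*Proof.* Let $\Sigma=\sum_xw(x)\psi_\pi(x)\psi_\pi(x)^\top$. It has the same nonzero eigenvalues as $\rho(\pi,w)$. Restrict it to the span of the vectors $\psi_\pi(x)$. This span does not depend on $w$, and $\Sigma$ is positive definite on it.

Fix $x$ and write $\psi=\psi_\pi(x)$. Then
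$$\frac{\partial S(\Sigma)}{\partial w(x)}=\psi^\top\ln(\Sigma^{-1})\psi\le\ln(\psi^\top\Sigma^{-1}\psi)\le\ln\frac1{w(x)}\le d .$$
The first inequality is Jensen's, since $\|\psi\|=1$. The second follows from $\Sigma\succeq w(x)\psi\psi^\top$. Hence every partial derivative of $F(\pi,\cdot)$ is nonpositive on the region $w\ge1/n$. ∎

**Lemma 4.2 (Entropy gap).** *Let $\pi$ maximize $F(\cdot,w)$ among distributions on $V$, and let $\pi'$ be any distribution on $V$. Put $\rho=\rho(\pi,w)$ and $\rho'=\rho(\pi',w)$. Then*
$$F(\pi,w)-F(\pi',w)\ge\|\sqrt{\rho'}-\sqrt\rho\|_F^2+\frac dP\,\mathrm{KL}(\pi'\|\pi).$$

*Proof.* The maximizer has full support on $V$. Otherwise, mixing in a missing hypothesis with weight $\theta$ would raise $H$ by $\theta\ln(1/\theta)-O(\theta)$. By concavity it would lower $S$ by only $O(\theta)$, so $F$ would increase for small $\theta$.

Consequently the range of $\rho'$ lies in the range of $\rho$. We work on the latter space, where $\rho$ is positive definite. The function $F(\cdot,w)$ is differentiable at $\pi$ along the simplex. Its derivative toward $\pi'$ vanishes:
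$$-\operatorname{tr}\big((\rho'-\rho)\ln\rho\big)-\frac dP\sum_{h\in V}(\pi'(h)-\pi(h))\ln\pi(h)=0 .$$
Add this to $F(\pi,w)-F(\pi',w)$ and use $\operatorname{tr}\rho=\operatorname{tr}\rho'$. We obtain
$$F(\pi,w)-F(\pi',w)=\operatorname{tr}\big(\rho'\ln\rho'-\rho'\ln\rho\big)+\frac dP\,\mathrm{KL}(\pi'\|\pi).$$

We bound the trace with the device of Nussbaum and Szkoła [18]. Let $(\lambda_a',e_a')$ and $(\lambda_b,e_b)$ be orthonormal eigensystems of $\rho'$ and $\rho$. Put
$$\mu_{ab}=\lambda_a'\langle e_a',e_b\rangle^2,\qquad \nu_{ab}=\lambda_b\langle e_a',e_b\rangle^2 .$$
Both arrays sum to $|w|$, and the trace equals $\sum\mu_{ab}\ln(\mu_{ab}/\nu_{ab})$. Since $\mu\ln(\mu/\nu)\ge2\mu-2\sqrt{\mu\nu}$, the trace is at least
$$\sum_{a,b}\big(\sqrt{\mu_{ab}}-\sqrt{\nu_{ab}}\big)^2=\|\sqrt{\rho'}-\sqrt\rho\|_F^2. \qquad∎$$

**Lemma 4.3 (Alignment).** *For all $\pi,\pi',w$ and every orthogonal $O$, there is an orthogonal $O'$ with*
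$$\sum_xw(x)\|O'\psi_{\pi'}(x)-O\psi_\pi(x)\|^2=\big\|\sqrt{\rho(\pi',w)}-\sqrt{\rho(\pi,w)}\big\|_F^2 .$$

This is a standard consequence of the polar decomposition; see Appendix A.

#### 4.2.2 Drift

The next lemma is the core of the argument. Its first bound holds at *every* input. It therefore protects environments of which the learner has kept no record.

**Lemma 4.4 (Bounded drift).** *For every chain $\mathcal H=V_0\supseteq\dots\supseteq V_T\ne\emptyset$ with $T<2^J$,*
$$\max_{x\in\mathcal X}\|\Phi_T(x)\|^2\le\Gamma\qquad\text{and}\qquad\sum_{t=1}^T\ln\frac1{\pi_{t-1}(V_t)}\le4P .$$

*Proof.* Put $F_t=F(\pi_t,w_t)$. The weights start at $w_0=w_1\equiv1/n$ and never decrease. For $t'<t$, the distribution $\pi_t$ is supported on $V_{t'}$. Lemmas 4.1 and 4.2 therefore give
$$\begin{aligned}F_{t'}-F_t&\ge F(\pi_{t'},w_{t'})-F(\pi_t,w_{t'})\\&\ge\big\|\sqrt{\rho(\pi_t,w_{t'})}-\sqrt{\rho(\pi_{t'},w_{t'})}\big\|_F^2+\frac dP\,\mathrm{KL}(\pi_t\|\pi_{t'}).\end{aligned}\tag{1}$$
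In particular, $F_t$ is nonincreasing. Take $t'=t^-$ and use Lemma 4.3 and the choice of $O_t$. This yields
$$\sum_xw_{t^-}(x)\|\Delta_t(x)\|^2\le F_{t^-}-F_t.\tag{2}$$

Let $t$ have level $j$. No positive integer in $[t^-,t)$ has level $j$, so $w_t^j=w_{t^-}^j\le w_{t^-}$. By (2),
$$|w_{t+1}|-|w_t|=\eta\sum_xw_t^j(x)\|\Delta_t(x)\|^2\le\eta\,(F_{t^-}-F_t).$$
For a fixed level, the intervals $(t^-,t]$ are disjoint. Summing within each of the $J$ levels gives, for $0\le t\le T$,
$$|w_{t+1}|\le1+\eta J\,(F_0-F_t).\tag{3}$$

We now show by induction that $|w_t|\le2$ for all $t\le T+1$. The matrix $\rho(\pi_0,w_0)$ has trace $1$ and size $n$, and $H(\pi_0)\le P$. Hence
$$F_0\le(1+\ln n)-d+d\le2d.$$
Suppose $|w_t|\le2$. Then the eigenvalues of $\rho(\pi_t,w_t)$ lie in $[0,2]$, where $\lambda-\lambda\ln\lambda\ge0$. So $F_t\ge-2d$, and
$$F_0-F_t\le4d.\tag{4}$$
Now (3) gives $|w_{t+1}|\le1+4d\eta J=2$, completing the induction.

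In particular $w_{T+1}^j(x)\le2$ for every $x$ and $j$. The $\phi_t(x)$ are unit vectors, so $\eta\|\Delta_t(x)\|^2\le4\eta\le1$. Using $\ln(1+z)\ge z/2$ on $[0,1]$, we get
$$\sum_{\substack{1\le t\le T\\ \mathrm{level}(t)=j}}\|\Delta_t(x)\|^2\le\frac2\eta\ln(2nJ)=8dJ\ln(2nJ).$$
Summing over $j$ and adding $\|\Delta_0(x)\|^2=1$ proves the first claim.

For the second claim, $\pi_t$ is supported on $V_t$, so $\mathrm{KL}(\pi_t\|\pi_{t-1})\ge\ln(1/\pi_{t-1}(V_t))$. Sum (1) with $t'=t-1$ and apply (4). ∎

Each new stage of Algorithm 1 has $\pi_{t-1}(V_t)<1/2$. Since $6\ln2>4$ and $6P<2^J$, Lemma 4.4 shows that stage $6P$ is never reached. So the algorithm stores fewer than $6P$ samples, and executes step 1 at most $k+6P$ times.

#### 4.2.3 Heads

Let $t_i$ be the stage in which $v_i$ is output, and let $G$ be the set used at that time. Define
$$f_i(x)=\langle u_i,\psi_{\pi_{t_i}}(x)\rangle=\frac1{\pi_{t_i}(G)}\sum_{h\in G}\pi_{t_i}(h)\,\langle v_h,h(x)\rangle .$$

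**Lemma 4.5 (No forgetting before projection).** *We have $\|a_i\|^2\le2B(J+1)$. For every stage $t\ge t_i$ and every $x$, we have $\langle a_i,\Phi_t(x)\rangle=f_i(x)$.*

*Proof.* The vector $a_i$ has at most $J+1$ nonzero blocks. Each has squared norm $\|u_i\|^2\le B/\pi_{t_i}(G)\le2B$.

The differences along $\mathrm{path}(t_i)$ sum to $\phi_{t_i}$, and all of them appear in $\Phi_t$. Hence
$$\langle a_i,\Phi_t(x)\rangle=\langle O_{t_i}u_i,O_{t_i}\psi_{\pi_{t_i}}(x)\rangle=f_i(x).\qquad∎$$

**Lemma 4.6 (Accuracy).** *With probability at least $1-\delta/2$, the algorithm never aborts, and $\mathbb E_{\mathcal D_i}(f_i(x)-y)^2\le(7\gamma)^2$ for every $i$.*

The proof is in Appendix A. A test needs to be reliable only for most of $\pi_t$, which is why $n_0$ depends only logarithmically on $P$.

#### 4.2.4 Projection

We use the moment form of the Johnson–Lindenstrauss lemma. For fixed vectors $a,b$ and every even $q\le p+2d$,
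$$\Big(\mathbb E\,|\langle\Pi a,\Pi b\rangle-\langle a,b\rangle|^q\Big)^{1/q}\le C_0\sqrt{q/m}\,\|a\|\|b\|,\tag{5}$$
where $C_0$ is an absolute constant.

To see this, suppose first that the entries of $\Pi$ are fully independent. The error is then an average of $m$ independent centered variables of sub-exponential norm $O(\|a\|\|b\|)$. Since $q\le m$, Bernstein's inequality [23, Chapter 2] gives (5). The $q$-th power of the error is a polynomial of degree $2q$ in the entries, so $2q$-wise independence suffices.

*Proof of Theorem 2.3.* Condition on all samples, and assume the event of Lemma 4.6. This fixes every $a_i$ and $\Phi_t$, and $\Pi$ is independent of them. For $t\ge t_i$, put
$$Z_{i,t}=\mathbb E_{x\sim\mathcal D_i}\big(\langle\Pi a_i,\Pi\Phi_t(x)\rangle-f_i(x)\big)^2 .$$
Minkowski's inequality, (5), and Lemmas 4.4 and 4.5 give
$$\big(\mathbb E_\Pi Z_{i,t}^{p/2}\big)^{2/p}\le C_0^2\,\frac pm\cdot2B(J+1)\,\Gamma\le e^{-2}\gamma^2 .$$
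By Markov's inequality, $\Pr[Z_{i,t}>\gamma^2]\le e^{-p}$. There are at most $6kP$ pairs $(i,t)$. So, except with probability $\delta/5$, all of them satisfy
$$L_i(\Pi\Phi_t,v_i)\le\tfrac12(7\gamma+\gamma)^2\le\epsilon .$$

For the norms, apply (5) with $a=b$ and $q=p+2d$ to the at most $7kP\,2^d$ vectors $a_i$ and $\Phi_t(x)$. Except with probability $\delta/4$, the map $\Pi$ multiplies each squared norm by at most $1+eC_0$. This gives the stated norm bounds. The total failure probability is below $\delta$.

Since $\Gamma=O(d^2J^3)$, the number of features is as stated. The algorithm draws at most $(k+6P)n_0$ examples. It stores at most $6Pn_0$ of them, each in $d+O(\log(2B/\epsilon))$ bits. The usual polynomial construction of $\Pi$ needs a seed of
$$O\big((p+d)\log(m2^J\dim E)\big)=\tilde O(Pd)$$
bits. The memory bound follows. ∎

## 5 Lower bounds for improper learners

In this section the learner is given the whole distribution of the current environment, its index, and a free random string, which we call its coins. It is deterministic once the coins are fixed. We extend it arbitrarily, within its memory bound, to sequences that are not realizable.

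### 5.1 The number of features

The two factors of $d$ in Theorem 2.4 have different causes.

The first is early commitment. Small environments are repeatedly merged into larger ones, and their relative signs are revealed only after their heads are frozen. This can be repeated about $d$ times, and each round uses up a new feature direction.

The second is limited memory. We repeat the whole process about $d$ times, in smaller and smaller regions. The learner cannot remember whether some earlier environment lay in the final region. It must therefore keep the features of all repetitions valid there.

**The class.** For part (a), let $K$ be the power of two in $[100k,200k)$ and put $Q=\lfloor d/(2\log_2K)\rfloor$. For part (b), put $K=Q=1$. Let $N$ be the power of two in $[rd^2,2rd^2)$ and put $T=\lfloor d/(2\log_2N)\rfloor$. Both $Q$ and $T$ are positive when $c$ is small.

An input encodes a pair $(a,z)\in[K]^Q\times[N]^T$, and leftover bits are ignored. We call $a$ the *address*. A *block* is a triple $b=(q,\ell,j)\in[Q]\times[T]\times[r]$. There are $D=QTr\le rd^2\le N$ blocks.

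A hypothesis consists of an address $\alpha$, an index $q^\star\in[Q]$, and a table $\sigma_b:[N]\to\{\pm1\}$ for each block. The *depth* of an address $a\ne\alpha$ is the first $q$ with $a_q\ne\alpha_q$. The depth of $\alpha$ itself is $q^\star$. The features are
$$h(a,z)_j=\prod_{\ell=1}^T\sigma_{\mathrm{depth}(a),\ell,j}(z_\ell),\qquad j\in[r].$$
A hypothesis is described by $O(DN+d)=O(r^2d^4)$ bits and has a circuit of size $\mathrm{poly}(r,d)$.

**The environments.** An environment of block $b=(q,\ell,j)$ has a *descriptor* $\tau=(a_{\ge q},z_{>\ell})$. Its inputs have the fixed address $(\alpha_{<q},a_{\ge q})$, the fixed suffix $z_{>\ell}$, and a uniformly random prefix $z_{\le\ell}$. The label is
$$y_b(z)=\prod_{\ell'\le\ell}\sigma_{q,\ell',j}(z_{\ell'}).$$
If its address has depth $q$, this environment is realized by the head $\prod_{\ell'>\ell}\sigma_{q,\ell',j}(z_{\ell'})\cdot e_j$.

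To generate the *base sequence*, draw $\alpha$ and all tables uniformly. Present the blocks in lexicographic order, each with $M=\lfloor k/D\rfloor$ environments whose descriptors are independent and uniform. Pad to length $k$ with copies of a fixed environment whose labels are zero. Let $R$ be the learner's final feature map on this sequence.

**Ghost environments.** Independently, draw $z\in[N]^T$ uniformly, and draw a uniform position $t_b\in[M]$ for each block. The *ghost* of block $b$ is the environment with descriptor $\tau_b'=(\alpha_{\ge q},z_{>\ell})$. Let $g_b$ be the head that the learner would output if it were shown this ghost at position $t_b$ of block $b$.

All $D$ ghosts contain the input $(\alpha,z)$. They are not inserted into the base sequence, yet $R$ must serve them.

**Lemma 5.1.** *For each block $b$, with probability at least $0.65$, the pair $(R,g_b)$ has loss at most $1/100$ on the ghost, and $g_b$ and all values of $R$ have norm at most $\Lambda$.*

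*Proof.* Let $\omega$ consist of the coins, all tables, $\alpha_{<q}$, and the descriptors of earlier blocks. Let $\tau_1,\dots,\tau_M$ be the descriptors of block $b$. In part (a), let $Z$ be the memory at the end of this block. In part (b), let $Z=R$.

Given $\omega$, the descriptors $\tau_1,\dots,\tau_M,\tau_b'$ are independent and uniform, and $\tau_b'$ is independent of $(\tau_1,\dots,\tau_M,Z)$. By the chain rule,
$$\sum_{t=1}^MI(\tau_t;Z\mid\omega,\tau_{<t})\le s\ln2 .$$
Write $t=t_b$. By Pinsker's inequality, the tuples
$$(\omega,t,\tau_{<t},\tau_t,Z)\qquad\text{and}\qquad(\omega,t,\tau_{<t},\tau_b',Z)\tag{6}$$
have total variation distance at most $\sqrt{s/(2M)}$. This is at most $0.01$ for small $c$, because $M\ge k/(2rd^2)$.

Each tuple determines an environment at position $t$ and the head output for it. In part (b) it also contains $R$, and the base sequence is always realizable. So the desired event has probability at least $2/3$ for the first tuple, and at least $2/3-0.01$ for the second.

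In part (a), apply the following randomized procedure to either tuple. Read $\alpha_{\ge q}$ from its fourth entry. Generate the rest of the sequence from $\alpha$ and the tables, using fresh descriptors. Run the learner on it, starting from memory $Z$.

From the second tuple, this produces the ghost, $g_b$ and $R$ with their correct joint law. From the first, it produces an actual run on a sequence in which the $t$-th environment of block $b$ has address $\alpha$.

Consider any other environment of that sequence, in a block $(q',\cdot,\cdot)$. Its coordinate $a_{q'}$ is uniform and independent of $\alpha$. With probability at least $1-k/K\ge0.99$, every such environment has $a_{q'}\ne\alpha_{q'}$, and hence depth $q'$. The sequence is then realized by the hypothesis with $q^\star=q$.

So the desired event has probability at least $0.99\cdot\frac23=0.66$ starting from the first tuple in (6), and at least $0.65$ starting from the second. ∎

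Let $\mathcal U$ be a $1/(8\Lambda)$-net of the ball of radius $\Lambda$ in $\mathbb R^m$, with $|\mathcal U|\le(17\Lambda^2)^m$. Let $\hat g_b$ be a nearest point of $\mathcal U$ to $g_b$. With the convention $\operatorname{sgn}(0)=1$, define
$$W=\mathbb E\,\max_{u\in\mathcal U}\ \frac1D\sum_by_b(z)\operatorname{sgn}\langle\hat g_b,u\rangle .$$
This measures how well a single feature vector can serve all the ghosts at the input $(\alpha,z)$.

**Lemma 5.2.** $W\le2\sqrt{2\ln|\mathcal U|/D}$.

*Proof.* Run exponential weights over the blocks in order. There is one expert for each $u\in\mathcal U$, predicting $\operatorname{sgn}\langle\hat g_b,u\rangle$. The weighted prediction $p_b\in[-1,1]$ depends only on $\hat g_b$ and the earlier pairs $(\hat g_{b'},y_{b'}(z))$. For gains in $[-1,1]$, the regret over $D$ rounds is at most $\sqrt{2D\ln|\mathcal U|}$ [7, Theorem 2.2]. Hence
$$W\le\frac1D\sum_b\mathbb E[p_b\,y_b(z)]+\sqrt{2\ln|\mathcal U|/D}.$$

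Fix $b=(q,\ell,j)$, and condition on all randomness except $\sigma_b$ and $z_\ell$. The earlier ghost heads and labels do not depend on $\sigma_b$. The label $y_b(z)$ is a fixed sign times $\sigma_b(z_\ell)$. So there are fixed functions $f_g:[N]\to[-1,1]$, one for each $g\in\mathcal U$, with
$$p_b\,y_b(z)=\sigma_b(z_\ell)\,f_{\hat g_b}(z_\ell).$$
The head $\hat g_b$ may depend on $\sigma_b$. It does not depend on $z_\ell$, which is not part of the ghost's descriptor. Therefore
$$\mathbb E[p_b\,y_b(z)]\le\mathbb E_{\sigma_b}\max_{g\in\mathcal U}\frac1N\sum_{\nu=1}^N\sigma_b(\nu)f_g(\nu)\le\sqrt{2\ln|\mathcal U|/N}.$$
The last step is the usual bound on the maximum of $|\mathcal U|$ sub-Gaussian variables with variance proxy $1/N$. Since $N\ge D$, the lemma follows. ∎

*Proof of Theorem 2.4.* The event of Lemma 5.1 depends on $z$ only through $z_{>\ell}$. On this event, the mean squared error over $z_{\le\ell}$ is at most $1/50$. By Markov's inequality, with conditional probability at least $0.92$,
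$$|\langle g_b,R(\alpha,z)\rangle-y_b(z)|<1/2 .$$

Let $\hat u$ be a nearest point of $\mathcal U$ to $R(\alpha,z)$. It is the same for all blocks. On the event above, replacing $g_b$ and $R(\alpha,z)$ by $\hat g_b$ and $\hat u$ changes their inner product by at most $1/4$. So for every $b$,
$$\Pr\big[\operatorname{sgn}\langle\hat g_b,\hat u\rangle=y_b(z)\big]\ge0.65\cdot0.92>0.59 .$$
Thus $W\ge0.18$. By Lemma 5.2,
$$m\ln(17\Lambda^2)\ge\ln|\mathcal U|\ge D/250=QTr/250 .$$
Finally, $T=\Omega(d/\log(rd))$ in both parts, and $Q=\Omega(d/\log k)$ in part (a). ∎

### 5.2 Memory

We use a class that is hard to learn from a stream of examples. Appendix B derives the following lemma from [12].

**Lemma 5.3.** *There is a constant $c_0\in(0,1/8]$ such that, for large $d$ and $d\le P\le2^{d/8}$, some class of at most $2^P$ functions $\{0,1\}^d\to\{\pm1\}$ has the following properties on $A=\{0,1\}^d\setminus\{0\}$.*

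1. *Distinct functions disagree on more than a $0.4$ fraction of $A$.*
2. *Let $h$ be uniform in the class. Suppose an algorithm with $c_0Pd$ bits of memory reads, one at a time, at most $2^{c_0d}$ independent uniform points of $A$ labelled by $h$. Then it identifies $h$ with probability at most $2^{-c_0d}$.*

*Proof of Theorem 2.6.* Put $k'=\min(k,d)$ and $n_1=\lfloor c_0P/4\rfloor$. Suppose for contradiction that $s\le n_1k'/20$.

Draw $h$ uniformly from the class of Lemma 5.3. Let each environment be the empirical distribution of $n_1$ fresh uniform points of $A$, labelled by $h$. This sequence is realizable, with all heads equal to $1$.

After $k'$ environments, the stored bits and the coins determine classifiers $f_i=\operatorname{sgn}\langle v_i,R(\cdot)\rangle$ for $i\le k'$. With probability at least $2/3$, each $f_i$ errs on at most a $0.02$ fraction of its own environment.

Fix $h$ and the coins. Call a stored string *bad* if all of its $k'$ classifiers have error above $0.2$ on $A$. By Hoeffding's inequality, a fixed bad string has error at most $0.02$ on all $k'$ environments with probability at most $e^{-n_1k'/20}$. A union bound over the $2^s$ strings gives at most $(2/e)^{n_1k'/20}$, which is at most $1/6$ for large $d$.

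So with probability at least $1/2$, some $f_i$ has error at most $0.2$ on $A$. Choose $i\le k'$ at random and output the hypothesis nearest to $f_i$. By property 1, this is $h$ with probability at least $1/(2d)$.

This procedure can be run on a stream by buffering one environment at a time, and its coins can be fixed by averaging. It uses $s+n_1(d+1)\le c_0Pd$ bits. It reads at most $Pd\le2^{c_0d}$ examples, provided $c\le c_0/2$ and $d$ is large. This contradicts property 2. Hence $s>n_1k'/20=\Omega(Pk')$. ∎

## 6 Conclusion

Frozen heads and fixed memory do not prevent continual learning of non-linear features. In the worst case they cost a factor $\tilde\Theta(d^2)$ in the number of features at constant accuracy. For constant $r$ as well, they cost a factor $\tilde\Theta(d)$ in memory.

Three questions remain. First, training and evaluating MERep takes exponential time and working space. It would be valuable to identify classes for which entropy maximization and alignment can be done efficiently. Second, our memory bounds differ by a factor $rB/\epsilon$. Third, with unlimited replay and a feature extractor of fixed size, the optimal number of features lies between $\tilde\Omega(rd)$ and $\tilde O(rd^2)$, and we have not determined it.

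## A Missing proofs from Section 4

*Proof of Lemma 4.3.* Let $Y$ have rows $\sqrt{w(x)}\,(O\psi_\pi(x))^\top$, and let $Y'$ have rows $\sqrt{w(x)}\,\psi_{\pi'}(x)^\top$. Then $YY^\top=\rho:=\rho(\pi,w)$ and $Y'Y'^\top=\rho':=\rho(\pi',w)$.

Since $\dim E\ge n$, polar decomposition gives $Y=\sqrt\rho\,U$ and $Y'=\sqrt{\rho'}\,U'$, where $U$ and $U'$ have orthonormal rows. Choose an orthogonal $O'$ with $U'O'^\top=U$. The sum in the lemma equals
$$\|Y'O'^\top-Y\|_F^2=\|(\sqrt{\rho'}-\sqrt\rho)U\|_F^2=\|\sqrt{\rho'}-\sqrt\rho\|_F^2.\qquad∎$$

*Proof of Lemma 4.6.* Consider one execution of step 1 in environment $i$. Condition on the earlier samples, so that $\pi_t$ is fixed. Let $\tilde y$ be the rounded label, and put
$$e(h,v)=\mathbb E_{\mathcal D_i}\big(\langle v,h(x)\rangle-\tilde y\big)^2 .$$
For $\|v\|\le1$, the squared errors lie in $[0,4B]$.

The pair $(R^\star,v_i^\star)$ has root mean squared error at most $\sqrt{\epsilon/100}=\gamma$. Rounding the label and moving $v_i^\star$ to the net each add at most $\gamma$. So some $v\in\mathcal N$ has $e(R^\star,v)\le9\gamma^2$.

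The multiplicative Chernoff bounds give a number $\theta=\exp(-\Omega(n_0\gamma^2/B))$ with two properties:

- $R^\star$ fails to pass with probability at most $\theta$.
- A fixed pair with $e(h,v)>25\gamma^2$ has empirical error at most $16\gamma^2$ with probability at most $\theta$.

Call $h$ *deceptive* if it passes but $e(h,v_h)>25\gamma^2$. The expected $\pi_t$-mass of deceptive hypotheses is at most $|\mathcal N|\theta$. By Markov's inequality, this mass exceeds $\gamma^2/B$ with probability at most $|\mathcal N|\theta B/\gamma^2$.

Step 1 is executed at most $k+6P$ times, and the choice of $n_0$ ensures
$$(k+6P)\,\theta\,\big(1+|\mathcal N|B/\gamma^2\big)\le\delta/2 .$$
So with probability at least $1-\delta/2$, in every execution $R^\star$ passes and the deceptive mass is at most $\gamma^2/B$. On this event $R^\star\in V_t$ throughout, so the algorithm never aborts.

When a head is output, $\pi_t(G)\ge1/2$. By convexity of the square,
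$$\mathbb E_{\mathcal D_i}(f_i(x)-\tilde y)^2\le25\gamma^2+2\cdot\frac{\gamma^2}B\cdot4B\le(6\gamma)^2 .$$
Replacing $\tilde y$ by $y$ adds at most $\gamma$ to the root mean squared error. ∎

## B Missing proof from Section 5

We use the main result of Garg, Raz and Tal in the following form.

**Theorem B.1 ([12]).** *There is a constant $c_1>0$ such that the following holds for all sufficiently large $\kappa,\lambda,\xi$ with $\xi\le\min(\kappa,\lambda)$. Consider a sign matrix in which every submatrix with at least a $2^{-\kappa}$ fraction of the rows and at least a $2^{-\lambda}$ fraction of the columns has average entry at most $2^{-\xi}$ in absolute value.*

*Choose a column uniformly. Suppose a branching program with $c_1\kappa\lambda$ bits of memory reads at most $2^{c_1\xi}$ independent uniform row indices, each with its entry in that column. Then it identifies the column with probability at most $2^{-c_1\xi}$.*

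*Proof of Lemma 5.3.* Identify $\{0,1\}^d$ with $\mathbb F=\mathbb F_{2^d}$. Put $t=\lfloor P/d\rfloor$, so that $P/2\le td\le P$. For $\beta\in\mathbb F^t$, define
$$h_\beta(x)=(-1)^{\operatorname{Tr}\left(\sum_{j=1}^t\beta_jx^{2j-1}\right)},$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. On $A$, these functions form the dual BCH code. We use two classical facts [16, Chapters 7 and 9].

First, the Carlitz–Uchiyama bound gives
$$\Big|\sum_{x\in\mathbb F}h_\beta(x)h_{\beta'}(x)\Big|\le(2t-2)\,2^{d/2}\qquad\text{for }\beta\ne\beta'.$$
Since $t\le2^{d/8}/d$, property 1 follows for large $d$.

Second, the BCH bound implies that, for uniform $\beta$, the values $h_\beta(x)$ with $x\in A$ are $2t$-wise independent uniform signs.

Let $A'\subseteq A$ have density at least $2^{-d/4}$, so that $|A'|\ge2^{3d/4-1}$. Let $Z_\beta$ be the average of $h_\beta$ over $A'$. By $2t$-wise independence, $\mathbb E Z_\beta^{2t}\le(2t/|A'|)^t$. By Hölder's inequality, the average of $|Z_\beta|$ over any set of $\beta$ of density at least $2^{-td/4}$ is at most
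$$\big(2^{td/4}\,\mathbb EZ_\beta^{2t}\big)^{1/(2t)}\le2^{d/8}\sqrt{2t/|A'|}\le2^{d/8}\cdot2^{-5d/16}\le2^{-d/8}.$$

So Theorem B.1 applies to the matrix $(h_\beta(x))_{x\in A,\,\beta\in\mathbb F^t}$ with $(\kappa,\lambda,\xi)=(d/4,\,td/4,\,d/8)$. Since $\kappa\lambda\ge Pd/32$, property 2 holds with $c_0=\min(c_1/32,\,1/8)$. ∎
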